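# Provably robust blind source separation of linear-quadratic mixtures without pure pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study blind separation of $r$ sources that are mixed together with an unknown set of their entrywise products. Existing robust algorithms for this linear-quadratic (LQ) model need each source to appear purely in the data. The existing uniqueness theorem without that assumption needs order $r^4$ spectral bands and all pairwise interactions, and gives no provable algorithm. We show that, for random sources, the products can replace the pure samples. From $O(r^2)$ bands, which is optimal, a polynomial-time algorithm removes the nonlinearity, and it recovers the sources whenever the interaction pattern makes them identifiable. The mixing matrix only needs full row rank. The sources may be correlated, a small constant fraction of the interactions of each source may be missing, and the noise may be adversarial of inverse-polynomial size. We also characterize the identifiable patterns and prove generic uniqueness for each of them from a number of bands linear in the rank of the data.

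## 1. Introduction

Blind source separation (BSS) seeks $r$ signals $w_1,\dots,w_r\in\mathbb R^m$, the columns of a matrix $W$, given $n$ mixtures of them. In the linear model $X=WH$, this requires assumptions on the factors. A standard one is *separability*: every source occurs as a column of $X$. It makes nonnegative matrix factorization tractable [1].

Kervazo, Gillis and Dobigeon [10] extended this approach to mixtures that contain products of the sources. Their algorithms treat the products as a nuisance. We use the products to find the sources.

### 1.1. LQ mixing model with unknown interactions

An *interaction pattern* $G$ is a set of unordered pairs $\{i,j\}$ from $\{1,\dots,r\}$, where $i=j$ is allowed. Put $G_i=\{j:\{i,j\}\in G\}$. The matrix $\Pi_G(W)$ has $\rho=r+|G|$ columns: the sources $w_i$, and the entrywise products $w_i\odot w_j$ for $\{i,j\}\in G$. We observe

$$\bar X=X+N,\qquad X=\Pi_G(W)H,\qquad H\in\mathbb R^{\rho\times n},\quad \operatorname{rank}H=\rho. \tag{1.1}$$

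The integers $r,\rho$ are known, while $W,G,H$ and the noise $N$ are not. In the *full LQ* model, $G$ contains all pairs and we write $\Pi_2(W)$. In the *bilinear* model, it contains all pairs with $i\ne j$. The first $r$ rows of $H$ form $H_{\rm lin}$, and $WH_{\rm lin}$ is the *linear part* of the data.

**Application 1.1 (Hyperspectral imaging).** Rows are spectral bands, columns are pixels, and sources are the spectra of materials. Products model light scattered by two materials. Separability asks for a pure pixel of each material, which can fail at coarse spatial resolution.

### 1.2. Identifiability and tractability issues in LQ-BSS

Deville [6] proved that noiseless bilinear mixtures have an essentially unique factorization. The authors of [10, Section 1.2] list the limitations that led them to assume separability instead:

- all pairwise interactions must be present;
- products of up to four sources must be linearly independent, which takes order $r^4$ bands;
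- squares are not covered;
- there is neither a noise guarantee nor a provable algorithm.

The closest algorithmic results that we know concern the transposed problem, in which each band is a sample of an unknown quadratic map. Chen, Li, Li and Zhang [4] learn smoothed homogeneous quadratic maps of rotation-invariant inputs to accuracy $\varepsilon$ from $\operatorname{poly}(r,1/\varepsilon)$ samples. Their quadratic forms span all symmetric matrices. Soh and Chandrasekaran [14] learn a linear map from images of low-rank matrices, given a good initial guess.

### 1.3. Random sources

Our main theorem assumes a probabilistic model for $W$.

**Definition 1.2.** The sources are *$L$-regular* if the rows of $W$ are independent copies of $\mu+Az$, where $\mu\in\mathbb R^r$, $A$ is invertible, and $z$ has independent coordinates with

$$\mathbb Ez_i=0,\quad \mathbb Ez_i^2=1,\quad \mathbb Ez_i^{16}\le L,\quad (\mathbb Ez_i^{a+b})_{0\le a,b\le4}\succeq L^{-1}I .$$

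The vector $\mu$, the matrix $A$ and the laws of the $z_i$ are unknown. Examples include all nondegenerate Gaussian laws, and independent entries uniform on $[0,1]$.

### 1.4. Contributions

- We introduce an anchored spectral initialization (ASI) and a convex refinement (CR). Together they remove the nonlinearity robustly, in polynomial time, from $O(r^2)$ bands (Theorem 3.1). To our knowledge, no such guarantee was known without separability.
- For generic sources and every identifiable pattern, we prove uniqueness from $3\rho-1$ bands and give an algebraic algorithm from $\rho(\rho+3)/2$ bands (Theorem 3.2).
- We show that the order of the number of bands in Theorem 3.1 and the identifiability condition on $G$ cannot be improved (Proposition 3.3).

Several ingredients have precedents. We use a data sample as an anchor, as in [15], a truncated spectral estimator, as in [5], and linearization, as in [3]. The analysis of CR draws on the small-ball method [11] and on sharpness in robust phase retrieval [7]. The final separation uses a Lie algebra of symmetries, as in [9]. Support conditions similar to ours appear in [12]. The new steps are the reduction of the search to $r+1$ dimensions, and a convex program that absorbs the missing products without knowing which they are.

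### 1.5. Notation

We write $|x|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $x\circ y=(xy^T+yx^T)/2$. The symmetric $k\times k$ matrices form $\mathbb S^k$, and
$$\mathcal Q_G=\operatorname{span}\{e_i\circ e_j:\{i,j\}\in G\}.$$
The distance between subspaces is the operator norm of the difference of their orthogonal projectors.

Products of vectors in $\mathbb R^m$ are entrywise. The average over a set $I$ of bands is $\hat{\mathbb E}_I$, and $\hat{\mathbb E}$ averages over all bands. For an array $U$ indexed by bands, $\|U\|_m=\|U\|_F/\sqrt m$. Finally,
$$V=\operatorname{span}(\mathbf 1)+\operatorname{col}X,\qquad \mathcal U=\operatorname{span}(\mathbf 1)+\operatorname{col}W .$$

## 2. Two algorithms for LQ-BSS: ASI and CR

The main task is to find $\mathcal U$ inside $V$. With noise, $\operatorname{col}X$ is replaced throughout by the leading $\rho$-dimensional left singular subspace of $\bar X$. Both algorithms use a small constant $\eta=\eta(L)>0$.

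### 2.1. Anchored spectral initialization

Vectors in $V$ are sampled quadratic polynomials of $z$, and vectors in $\mathcal U$ are sampled affine functions. The polynomial representing evaluation at one band turns out to be close to a multiple of $\ell^2-1$, for a linear function $\ell$. Used as a weight, it reveals $\operatorname{span}(\ell,\ell z_1,\dots,\ell z_r)$. In this small space, $\ell$ is the only direction whose square is still quadratic.

Let $d_I(x)^2=\min_{v\in V}\hat{\mathbb E}_I(x-v)^2$.

**Algorithm 2.1 (ASI).** Split bands $2,\dots,m$ into sets $I_1,\dots,I_4$ of size at least $m/5$.

1. Find $f\in V$ such that $\hat{\mathbb E}_{I_1}[fv]=2v_1/r$ for all $v\in V$, where $v_1$ is the first entry of $v$. Clip its entries to $[-\eta^{-1/2},\eta^{-1/2}]$ to obtain $h$.
2. Compute the top $r+1$ orthonormal eigenvectors $x_0,\dots,x_r$ of the form $v\mapsto\hat{\mathbb E}_{I_2}[h(v-\hat{\mathbb E}_{I_2}v)^2]$ on $V$, relative to $\hat{\mathbb E}_{I_2}v^2$.
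3. Minimize $d_{I_3}(\sum B_{jk}x_jx_k)$ over $B\in\mathbb S^{r+1}$ with $\|B\|_F=1$. Let $b$ be a unit eigenvector of the minimizer for its eigenvalue of largest modulus. Put $\hat\ell=\sum b_jx_j$.
4. Compute the bottom $r+1$ eigenvectors of $v\mapsto d_{I_4}(\hat\ell v)^2$ on $V$, relative to $\hat{\mathbb E}_{I_4}v^2$. Return a basis $U^0$ of their span with $(U^0)^TU^0=mI$.

### 2.2. Convex refinement

If all interactions were present, products of vectors in $\mathcal U$ would lie in $V$. To allow for missing ones, CR may borrow products from its previous iterate through a linear map $\mathcal B:\mathbb S^{r+1}\to\mathbb S^{r+1}$. The amount borrowed is controlled by the seminorm
$$\omega_{\mathcal B}(x)=\max_{|b|\le1}\|\mathcal B(x\circ b)\|_F .$$

Inside an average, $u,u',u^0$ denote the rows of $U,U',U^0$ in the current band, viewed as column vectors.

**Algorithm 2.2 (CR).** Start with $U'=U^0$. Repeat $\lceil\log_2(m/\varepsilon)\rceil$ times: minimize

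$$\Phi(U,P,\mathcal B)=\hat{\mathbb E}\Big[\|uu^T-P-\mathcal B(u'u'^T)\|_F+|u|^2\Big] \tag{2.1}$$

to accuracy $\varepsilon$, then set $U'=U$. The constraints are:

- $U\in\mathbb R^{m\times(r+1)}$ has columns in $V$, $(U^0)^TU=mI$, and $\|U\|_m\le m$;
- $P$ assigns a symmetric matrix to each band, each entry $P_{jk}$ is a vector of $V$, and $\|P\|_m\le m$;
- $\|\mathcal B\|_{\rm op}\le2$ and $(\hat{\mathbb E}\,\omega_{\mathcal B}(u^0)^2)^{1/2}\le\eta^{1/4}\sqrt r$.

The program is convex, because
$$\|uu^T-Y\|_F+|u|^2=\max_{Z\in\mathbb S^{r+1},\ \|Z\|_F\le1}\big(u^T(I+Z)u-\langle Z,Y\rangle\big)$$
is a maximum of convex functions of $(u,Y)$.

### 2.3. Extraction of the sources

The output $U$ is post-processed by linear algebra. Each kernel below has known dimension and is computed from the smallest singular vectors.

1. Compute an orthonormal basis $O=[o_1,\dots,o_r]$ of the kernel of the projection $\operatorname{col}U\to(\operatorname{col}X)^\perp$.
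2. Regress $\bar X$ on $\Pi_2(O)$. The contribution of the first $r$ columns estimates $WH_{\rm lin}$.
3. Compute $\mathcal Q=\{B\in\mathbb S^r:\sum B_{ij}o_io_j\in\operatorname{col}X\}$, of dimension $\rho-r$.
4. Compute $\mathfrak g=\{M:MB+BM^T\in\mathcal Q\text{ for all }B\in\mathcal Q\}$, taking its dimension to be $r$. Project a standard Gaussian matrix onto $\mathfrak g$, and return $Ob$ for each of its unit eigenvectors $b$.

### 2.4. Computational cost

ASI and the extraction use a bounded number of matrix decompositions of polynomial size. Within its affine hull, the feasible set of (2.1) has inner and outer radii between $m^{-O(1)}$ and $m^{O(1)}$. The ellipsoid method therefore applies. The total cost is $\operatorname{poly}(m,n,\log(1/\varepsilon))$ operations on real numbers.

## 3. Theoretical results

We call $G$ *non-nested* if $G_j\not\subseteq G_i$ whenever $i\ne j$. The bilinear pattern is non-nested. All proofs are in Appendix B.

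### 3.1. Robustness of ASI+CR

We use three parameters:

- $\Delta=\max_i(r-|G_i|)$, the largest number of interactions that a source misses;
- $\chi$, the condition number of the correlation matrix of a row of $W$;
- $\kappa$, the larger of $\sigma_1(X)/\sigma_\rho(X)$ and the condition number of $[\mathbf 1,\Pi_2(W)]$.

**Theorem 3.1 (Robust LQ unmixing from $O(r^2)$ bands).** For each $L$ there are $c,C>0$ with the following property. Fix $G$, let the sources be $L$-regular, and assume

$$r\ge C,\qquad m\ge Cr^2,\qquad \chi^2\big(\Delta+r^{1/4}\sqrt\Delta\big)\le cr. \tag{3.1}$$

With probability at least $0.99$ over $W$, the following holds for every $H$ of rank $\rho$, every $0<\varepsilon\le(m\kappa)^{-C}$, and every $N$ with $\|N\|_{\rm op}\le\varepsilon\|X\|_{\rm op}$.

1. The algorithm of Section 2 recovers $\operatorname{col}W$ to distance $(m\kappa)^C\varepsilon$, and $WH_{\rm lin}$ to error $(m\kappa)^C\varepsilon\|X\|_{\rm op}$.
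2. If $G$ is non-nested, then with probability at least $0.99$ over the Gaussian matrix, it recovers every $w_i/|w_i|$ to error $(m\kappa)^C\varepsilon$, up to signs and order.

The number of bands does not depend on $\varepsilon$ or $\kappa$.

### 3.2. Generic sources and arbitrary patterns

**Theorem 3.2.** Let $r\ge2$, let $G$ be non-nested, and let $N=0$. For almost every $W$ and every $H$ of rank $\rho$:

1. If $m\ge3\rho-1$, then in any rank factorization $X=\Pi_{G'}(W')H'$ with $r$ sources, $W'$ equals $W$ up to scaling and permutation of columns.
2. If $m\ge\rho(\rho+3)/2$, the sources can be computed, up to scaling and permutation, by solving linear systems of polynomial size and one eigenproblem.

**Proposition 3.3 (Necessity).** If $m\le\rho$, or if $G_j\subseteq G_i$ for some $i\ne j$, then for almost every $W$ the sources are not identifiable. This remains true under nonnegativity and sum-to-at-most-one constraints on $H$, whenever $H$ satisfies them strictly.

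### 3.3. Interpretation of the recovery conditions

**Condition on $m$.** Under (3.1), $\rho\ge r^2/4$, so the order $r^2$ is optimal. For ten bilinear sources, Theorem 3.2 gives uniqueness from 164 bands. The condition of [6] requires at least 385, whereas the AVIRIS sensor has 224 [10].

**Condition on $\Delta$ and $\chi$.** For bounded $\chi$, each source may miss a small constant fraction of its interactions. The bilinear model allows $\chi$ up to a constant times $r^{3/8}$. The full LQ model has $\Delta=0$ and allows any $\chi$.

**Nested patterns.** The full LQ pattern is nested, so its individual sources cannot be identified from rank assumptions alone. Theorem 3.1 still reduces the problem to the linear mixture $WH_{\rm lin}$. Identifiability results for linear unmixing then apply, including those without pure pixels [13].

## 4. Conclusion

For random sources with most interactions present, LQ mixtures can be unmixed in polynomial time from an optimal order of bands, without pure pixels. Theorem 3.2 also gives an algorithm with $O(r^2)$ bands for noiseless sparse patterns, where $|G|=O(r)$. Reaching this order at intermediate densities remains open. Our results are theoretical: the constants are not optimized, the algorithms have not been tested numerically, and the independence of bands in Theorem 3.1 is an idealization of real spectra.

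## Appendix A. Some known results

**Lemma A.1 ([16, Corollary 2]).** Let $x\in\mathbb R^d$ be centered with identity covariance, and suppose $\mathbb E\langle x,a\rangle^8\le B$ for all unit $a$. For $s\ge2d$ independent copies, with probability at least $1-1/d$,
$$\Big\|\frac1s\sum_t x_tx_t^T-I\Big\|_{\rm op}\le C_B\Big(\frac{\max_t|x_t|^2}{s}+\sqrt{d/s}\Big).$$

**Lemma A.2 ([8] and [17, Section 8.3]).** Let $F(a,z)$ be a polynomial of degree at most four in $a\in\mathbb R^k$. The sets $\{z:F(a,z)\ge0\}$ have VC dimension $O(k)$. Hence, for $s$ independent samples, the expected largest difference between their empirical and true probabilities is $O(\sqrt{k/s})$.

For polynomials $p=\sum p_\alpha z^\alpha$, the Fischer inner product is $[p,q]=\sum\alpha!\,p_\alpha q_\alpha$. Multiplication by $z_i$ is adjoint to $\partial_i$. Let $|p|_d$ be the Fischer norm of the homogeneous part of degree $d$. It equals $\sqrt{d!}$ times the Frobenius norm of the symmetric coefficient tensor of that part.

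**Lemma A.3 (Bombieri's inequality [2]).** If $p,q$ are homogeneous of degrees $a,b$, then $|pq|_{a+b}\ge|p|_a|q|_b$.

We also use the Davis–Kahan and Wedin theorems: a perturbation of norm $\tau$ moves a spectral subspace of a symmetric matrix, or a singular subspace, by $O(\tau/g)$ if it is separated by a gap $g$.

## Appendix B. Proofs of the main results

In Sections B.1–B.3, the constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $L$, and not on $\eta$. We take $\eta$ sufficiently small, and then choose the constants of (3.1) so that

$$r^{-1/4}\le\eta,\qquad m\ge r^2/\eta^2,\qquad \chi^2(\Delta+r^{1/4}\sqrt\Delta)\le\eta^2r .$$

An event is *likely* if it has probability at least $1-10^{-4}$. We use fewer than 100 likely events and work on their intersection. None involves $H$ or $N$.

### B.1. Polynomials of the latent variables

Let $\mathcal P_d$ be the polynomials in $z$ of degree at most $d$. Inner products, distances and the norm $\|\cdot\|$ of polynomials refer to $L^2$ of the law of $z$. We write $\|\cdot\|_s$ for the $L^s$ norm.

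**Lemma B.1.**

1. For $p\in\mathcal P_4$, $\|p\|_4\le C\|p\|$. For $q\in\mathcal P_2$, $\|q\|_8\le C\|q\|$.
2. For $p\in\mathcal P_d$ with $2\le d\le4$,
$$\operatorname{dist}(p,\mathcal P_{d-1})\asymp|p|_d,\qquad \operatorname{dist}(p,\mathcal P_{d-2})\asymp|p|_d+|p|_{d-1}.$$

*Proof.* Let $\psi_{i,a}$, $a\le4$, be the monic orthogonal polynomials of $z_i$. Definition 1.2 bounds their coefficients and $L^4$ norms from above, and their $L^2$ norms from below. Their products $\psi_\alpha$ form an orthogonal basis of $\mathcal P_4$, with norms $\asymp1$.

(1) If $\mathbb E[Y\mid Y_0]=0$, expanding the fourth power and using Hölder's inequality gives $\|Y_0+Y\|_4^2\le\|Y_0\|_4^2+4\|Y\|_4^2$. Writing $p=\sum_a\psi_{r,a}(z_r)p_a(z_1,\dots,z_{r-1})$, we obtain
$$\|p\|_4^2\le\|p_0\|_4^2+C\sum_{a\ge1}\|p_a\|_4^2 .$$
Iterate over the variables. Each $\psi_\alpha$ involves at most four variables, so it collects at most four factors $C$. This proves the first bound. Applying it to $q^2$ and then to $q$ proves the second.

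(2) For $|\alpha|=d$, since $\psi_{i,1}=z_i$,
$$z^\alpha\equiv\psi_\alpha+\sum_{i:\alpha_i\ge2}c_{i,\alpha_i}\psi_{\alpha-e_i}\pmod{\mathcal P_{d-2}},\qquad |c_{i,a}|\le C.$$
This gives the first equivalence. The sum has at most two terms, and each $\psi_\beta$ occurs for at most three $\alpha$. The change of coefficients in degrees $d,d-1$ is therefore block triangular, with identity diagonal blocks and a bounded off-diagonal block. It and its inverse are bounded, which gives the second equivalence. ∎

We identify a polynomial with its vector of values on the bands.

**Lemma B.2.** Let $|I|\ge m/5$. Each statement below is likely, provided $g$ and $\mathcal F$ are independent of the bands in $I$.

1. For a function $g$ with $|g|\le1$, we have $|\hat{\mathbb E}_I[gq^2]-\mathbb E[gq^2]|\le C\eta\|q\|^2$ for all $q\in\mathcal P_2$.
2. We have $\hat{\mathbb E}_I|p|\ge c\|p\|$ for all $p\in\mathcal F$. Here $\mathcal F$ is either $\{qq'-q'':q,q',q''\in\mathcal P_2\}$ or a subspace of $\mathcal P_4$ of dimension at most $2r^2$.

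*Proof.* (1) Write $g=(2+g)-2$. It suffices to treat a weight $\tilde g$ with values in $[1,3]$. Let $\varphi(z)$ list the normalized $\psi_\alpha$ of degree at most two. Whiten $\sqrt{\tilde g}\,\varphi$ and multiply it by an independent random sign. By Lemma B.1, the resulting vector satisfies the hypotheses of Lemma A.1. Its squared norm is at most $C(r+|z|^4)$.

Since $\||z|^2-r\|_8\le C\sqrt r$, with the required probability every band of $I$ has $|z|^2\le r+C\sqrt r\,|I|^{1/8}$. The error in Lemma A.1 is then at most $Cr/\sqrt{|I|}\le C\eta$.

(2) Lemma B.1 and the Paley–Zygmund inequality give $\mathbb P(|p|\ge\|p\|/2)\ge c$. The sets $\{p^2\ge\tau\}$ satisfy Lemma A.2 with $O(r^2)$ parameters. Their empirical probabilities are thus uniformly within $C\eta\le c/2$ of the true ones. ∎

We apply part 1 with $g=1$ to $I_1,\dots,I_4$ and to the set of all bands. The corresponding empirical inner products on $\mathcal P_2$ are then within $C\eta$ of the true one. In particular, evaluation is injective on $\mathcal P_2$. It identifies $\mathcal U$ with $\mathcal P_1$, and $V$ with the nonrandom space
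$$\mathcal P_1+\{z^TQz:Q\in A^T\mathcal Q_GA\}.$$

Let $\mathcal D$ be the orthogonal projector of $\mathbb S^r$ onto $(A^T\mathcal Q_GA)^\perp$, and put $\omega(x)=\max_{|b|\le1}\|\mathcal D(x\circ b)\|_F$. If $q\in\mathcal P_2$ has quadratic part $z^TQz$, Lemma B.1 gives

$$\operatorname{dist}(q,V)\le C\|\mathcal DQ\|_F. \tag{B.1}$$

**Lemma B.3.** $\mathbb E\,\omega(z)^2\le C\eta^2r$.

*Proof.* Rescaling the rows of $A$ changes neither $\mathcal D$ nor $\chi$. So assume they are unit vectors, which gives $\chi=\|A\|_{\rm op}^2\|A^{-1}\|_{\rm op}^2$.

Put $\lambda=A^{-T}z$ and $\beta=A^{-T}b$, so that $z\circ b=A^T(\lambda\circ\beta)A$. The entries of $\lambda\circ\beta$ indexed by $G$ contribute nothing to $\mathcal D(z\circ b)$. Hence
$$\omega(z)^2\le\|A\|_{\rm op}^4\|A^{-1}\|_{\rm op}^2\max_j\xi_j,\qquad \xi_j=\sum_{i\notin G_j}\lambda_i^2 .$$
Each $\xi_j$ is a quadratic form in $z$, of rank at most $\Delta$ and operator norm at most $\|A^{-1}\|_{\rm op}^2$. By Lemma B.1,
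$$\mathbb E\max_j\xi_j\le\max_j\mathbb E\xi_j+r^{1/4}\max_j\|\xi_j-\mathbb E\xi_j\|_4\le\|A^{-1}\|_{\rm op}^2(\Delta+Cr^{1/4}\sqrt\Delta).$$
The claim follows. ∎

### B.2. Proof for ASI

Let $y$ be the latent vector of band 1. Put $\theta=y/|y|$, $\ell=\theta^Tz$ and $z_0=1$. By Markov's inequality and Lemma B.3, it is likely that

$$\big||y|^2/r-1\big|\le C\eta,\qquad \|\theta\|_\infty\le C\eta,\qquad \omega(\theta)\le C\eta. \tag{B.2}$$

Define $s_0=\ell$ and $s_k=\ell z_k-\theta_kz_k^2$ for $1\le k\le r$. Their Gram matrix has diagonal blocks $1$ and $I+\theta\theta^T-2\operatorname{diag}(\theta_i^2)$, and zero off-diagonal blocks. Its eigenvalues lie in $[3/4,2]$.

**Lemma B.4.** If $q\in\mathcal P_2$ has mean zero, then
$$\mathbb E[(\ell^2-1)q^2]=2\sum_{k=0}^r\langle q,s_k\rangle^2+O(\eta)\|q\|^2 .$$

*Proof.* Let $E_i$ integrate out $z_i$. Multiplication by $\ell$ equals $J+J^*+K$, where
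$$J=\sum_i\theta_iE_iz_i,\qquad J^*=\sum_i\theta_iz_iE_i,\qquad K=\sum_i\theta_i(1-E_i)z_i(1-E_i).$$
Split $q$ orthogonally by grouping the $\psi_\alpha$ according to their support. Each support has one or two elements. The operator $K$ preserves supports, and its $i$th term vanishes unless $i$ is in the support. Thus $\|Kq\|\le C\|\theta\|_\infty\|q\|$.

Operators in different variables commute, so
$$\|J^*q\|^2-\|Jq\|^2=\sum_i\theta_i^2\big(\|E_iq\|^2-\|E_i(z_iq)\|^2\big)=\big(1+O(\|\theta\|_\infty^2)\big)\|q\|^2 .$$
The last step uses $\|E_i(z_iq)\|\le\|(1-E_i)q\|$ and $\sum_i\|(1-E_i)q\|^2\le2\|q\|^2$.

Next, $Jq\in\mathcal P_1$ and $J^2q$ is constant. Therefore $\langle J^*q,Jq\rangle=\langle q,J^2q\rangle=0$. Since $J^*z_k=s_k$, we also have $\|Jq\|^2=\sum_k\langle q,s_k\rangle^2\le2\|q\|^2$. Expanding $\|\ell q\|^2$ proves the lemma. ∎

**Proposition B.5.** Without noise, $\operatorname{col}U^0$ is within $C\sqrt\eta$ of $\mathcal U$. Every spectral subspace selected by ASI is separated by a gap of at least $c$.

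*Proof.* The polynomials produced by step $j$ depend only on band 1 and on $I_1,\dots,I_j$. We can therefore apply Lemma B.2 conditionally at each step.

*Step 1.* The polynomial $f_0=\frac2r\varphi(y)^T\varphi(z)$ satisfies $\langle f_0,q\rangle=2q(y)/r$ on $\mathcal P_2$. The $2r+1$ basis functions that involve at most one variable contribute a polynomial of norm at most $Cr^{-1/2}$, on a likely event. The others contribute
$$\frac{|y|^2}{r}\sum_{i\ne j}\theta_i\theta_jz_iz_j=\frac{|y|^2}{r}\Big(\ell^2-1-\sum_i\theta_i^2(z_i^2-1)\Big).$$
By (B.2), $\|f_0-(\ell^2-1)\|\le C\eta$. By (B.1), $\operatorname{dist}(\ell^2,V)\le C\eta$. Lemma B.2 shows that $f$ is within $C\eta$ of the projection of $f_0$ onto $V$. Finally, $|h-f|\le\sqrt\eta\,f^2$ pointwise. Hence

$$\|h-(\ell^2-1)\|\le C\sqrt\eta. \tag{B.3}$$

*Step 2.* Apply Lemma B.2 with $g=\sqrt\eta\,h$. Then use (B.3), the bound $\|q^2\|\le C\|q\|^2$, and $|\hat{\mathbb E}_{I_2}q-\mathbb Eq|\le C\eta\|q\|$. Since the $s_k$ have mean zero, Lemma B.4 shows that the form in step 2 equals
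$$2\sum_k\langle q,s_k\rangle^2+O(\sqrt\eta)\|q\|^2\qquad(q\in V).$$
By (B.1) and (B.2), $\operatorname{dist}(\sum b_ks_k,V)\le C\eta|b|$. On $V$, the main term thus has rank $r+1$ and nonzero eigenvalues at least $1$. By Davis–Kahan, the space $S=\operatorname{span}(x_0,\dots,x_r)$ has a basis $\tilde s_0,\dots,\tilde s_r$ with

$$\Big\|\sum_kb_k(\tilde s_k-s_k)\Big\|\le C\sqrt\eta\,|b|. \tag{B.4}$$

*Step 3.* For $B\in\mathbb S^{r+1}$, put
$$F_B=\sum B_{jk}\tilde s_j\tilde s_k,\qquad F_B^0=\ell^2\sum B_{jk}z_jz_k.$$
Lemma A.3 gives $|F_B^0|_3+|F_B^0|_4\ge c\|B-B_{00}e_0e_0^T\|_F$. Moreover,
$$F_B-F_B^0=\sum B_{jk}(\tilde s_j-\ell z_j)(\tilde s_k+\ell z_k).$$

Consider the maps sending $b$ to the linear and quadratic coefficient tensors of $\sum b_j(\tilde s_j-\ell z_j)$. By (B.2), (B.4) and Lemma B.1, they have norm at most $C\sqrt\eta$. With a plus sign, they have norm at most $C$. The cubic and quartic parts of $F_B-F_B^0$ are obtained by applying tensor products of these maps to $B$ and symmetrizing. Their norms are thus at most $C\sqrt\eta\|B\|_F$.

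Apply Lemma B.2(2) to the subspace $\{F_B\}+\mathcal P_2$, and then Lemma B.1:
$$d_{I_3}(F_B)\ge c\operatorname{dist}(F_B,\mathcal P_2)\ge c\|B-B_{00}e_0e_0^T\|_F-C\sqrt\eta\|B\|_F .$$
On the other hand, $\operatorname{dist}(\tilde s_0^2,V)\le C\sqrt\eta$. By Markov's inequality, it is likely that $d_{I_3}(\tilde s_0^2)\le C\sqrt\eta$.

The change of basis between $(\tilde s_k)$ and $(x_k)$ is bounded, with bounded inverse. So the smallest singular value in step 3 is at most $C\sqrt\eta$, and the next is at least $c$. The minimizing tensor is within $C\sqrt\eta$ of $\pm\tilde s_0\otimes\tilde s_0$. After a choice of sign, $\|\hat\ell-\ell\|\le C\sqrt\eta$.

*Step 4.* It is likely that $\hat{\mathbb E}_{I_4}(\hat\ell-\ell)^4\le C\eta^2$. For $q\in\mathcal P_1$, Lemma B.2 applied to $q^2$ gives $\hat{\mathbb E}_{I_4}q^4\le C\|q\|^4$. Also, $\operatorname{dist}(\ell q,V)\le C\eta\|q\|$ by (B.1). Cauchy–Schwarz now yields
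$$d_{I_4}(\hat\ell q)\le C\sqrt\eta\,\|q\|\qquad(q\in\mathcal P_1).$$
For every $q\in V$, Lemma A.3 gives $|\ell q|_3\ge|q|_2$. By Lemmas B.1 and B.2(2),
$$d_{I_4}(\hat\ell q)\ge c\operatorname{dist}(\hat\ell q,\mathcal P_2)\ge c\operatorname{dist}(q,\mathcal P_1)-C\sqrt\eta\,\|q\| .$$
Thus $r+1$ singular values are at most $C\sqrt\eta$, the others are at least $c$, and the selected space is within $C\sqrt\eta$ of $\mathcal P_1$. ∎

### B.3. Proof for CR

In this section, $U^0$ is any matrix with columns in $V$ such that $(U^0)^TU^0=mI$ and $\operatorname{col}U^0$ is within $C\sqrt\eta$ of $\mathcal U$.

Let $U^*$ be the unique matrix with columns in $\mathcal U$ and $(U^0)^TU^*=mI$. Then $\|U^*-U^0\|_{\rm op}\le C\sqrt{\eta m}$, so

$$\|U^*-U^0\|_m\le C\sqrt{\eta r}. \tag{B.5}$$

Its rows are $u^*=\Gamma\hat z$, where $\hat z=(z_0,\dots,z_r)$ and the singular values of $\Gamma$ are $1+O(\sqrt\eta)$.

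**Lemma B.6 (Sharpness).** If $U$ has columns in $V$, $(U^0)^TU=mI$, and $P$ has entries in $\mathcal P_2$, then
$$\hat{\mathbb E}\|uu^T-P\|_F\ge c\sqrt r\,\|U-U^*\|_m .$$

*Proof.* Let $p_0,\dots,p_r$ be the columns of $U$, with homogeneous linear parts $l_j$ and quadratic parts $q_j$. Put $\Lambda^2=\sum|l_j|_1^2$ and $D^2=\sum|q_j|_2^2$.

For independent standard Gaussian vectors $g,g'$, every matrix $M$ satisfies $\|M\|_F\ge\mathbb E|g^TMg'|$. Lemma B.2(2) therefore gives

$$\hat{\mathbb E}\|uu^T-P\|_F\ge c\,\mathbb E_{g,g'}\operatorname{dist}\Big(\sum g_ig'_jp_ip_j,\mathcal P_2\Big)\ge\frac c3\Big(\sum_{i,j}\operatorname{dist}(p_ip_j,\mathcal P_2)^2\Big)^{1/2}. \tag{B.6}$$

For the last step, a Gaussian bilinear form $Z$ with values in a Hilbert space satisfies $\mathbb E\|Z\|^4\le9(\mathbb E\|Z\|^2)^2$, and Hölder's inequality applies.

The quartic part of $p_ip_j$ is $q_iq_j$, so $\sum|p_ip_j|_4^2\ge D^4$ by Lemma A.3. The cubic part is $l_iq_j+l_jq_i$. Writing $\partial_l$ for the Fischer adjoint of multiplication by $l$, the cross terms satisfy
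$$\sum_{i,j}[l_iq_j,l_jq_i]=\sum_{i,j}[l_i,l_j][q_i,q_j]+\Big|\sum_j\partial_{l_j}q_j\Big|_1^2\ge0,$$
because the first sum on the right is the inner product of two Gram matrices. Hence $\sum|p_ip_j|_3^2\ge2\Lambda^2D^2$. By Lemma B.1, the right side of (B.6) is at least $cD\sqrt{\Lambda^2+D^2}$.

Since $U^TU/m\succeq I$, the empirical covariance of $u$ has at least $r$ eigenvalues that are at least $1$. Lemmas B.1 and B.2 then give $\Lambda^2+D^2\ge cr$.

Finally, each column of $U-U^*$ is orthogonal to $\operatorname{col}U^0$. Its norm is thus at most twice its distance to $\mathcal U$. This gives $\|U-U^*\|_m\le CD$. ∎

Extend $\mathcal D$ to $\mathbb S^{r+1}$ by applying it to the lower right block and setting the first row and column to zero. Define
$$\mathcal B^*(Y)=\Gamma\,\mathcal D(\Gamma^{-1}Y\Gamma^{-T})\,\Gamma^T,\qquad P^*=u^*u^{*T}-\mathcal B^*(u^*u^{*T}).$$

**Lemma B.7.** The triple $(U^*,P^*,\mathcal B^*)$ is feasible for (2.1), even if the bound $\eta^{1/4}\sqrt r$ is halved.

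*Proof.* The entries of $\hat z\hat z^T-\mathcal D(\hat z\hat z^T)$ lie in $V$, so those of $P^*$ do too. We have $\|\mathcal B^*\|_{\rm op}\le1+O(\sqrt\eta)$, $\|U^*\|_m\le C\sqrt r$, and $\|P^*\|_m\le C(\hat{\mathbb E}|\hat z|^4)^{1/2}\le Cr$.

In each band,
$$\omega_{\mathcal B^*}(u^0)\le2\omega(z)+2|u^0-u^*|.$$
By Lemma B.3, it is likely that $\hat{\mathbb E}\,\omega(z)^2\le C\eta^2r$. With (B.5), the root mean square of the left side is at most $C\sqrt{\eta r}\le\frac12\eta^{1/4}\sqrt r$. ∎

**Proposition B.8 (Induction step).** Suppose $\|U'-U^0\|_m\le\eta^{1/4}\sqrt r$. Let $(U,P,\mathcal B)$ be feasible for (2.1) with the bound $\eta^{1/4}\sqrt r$ doubled, and suppose $\Phi(U,P,\mathcal B)\le\Phi(U^*,P^*,\mathcal B^*)+\tau$. Then
$$\|U-U^*\|_m\le\tfrac12\|U'-U^*\|_m+\tau .$$

*Proof.* We have $u'u'^T-u^*u^{*T}=(u'+u^*)\circ(u'-u^*)$ and
$$\omega_{\mathcal B}(u'+u^*)\le2\omega_{\mathcal B}(u^0)+2|u'-u^0|+2|u^*-u^0| .$$
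By Cauchy–Schwarz,
$$\hat{\mathbb E}\|\mathcal B(u'u'^T-u^*u^{*T})\|_F\le\beta:=8\eta^{1/4}\sqrt r\,\|U'-U^*\|_m .$$
The same bound holds for $\mathcal B^*$, so $\Phi(U^*,P^*,\mathcal B^*)\le\beta+\|U^*\|_m^2$.

The entries of $P+\mathcal B(u^*u^{*T})$ lie in $\mathcal P_2$. Lemma B.6 therefore gives
$$\Phi(U,P,\mathcal B)\ge c\sqrt r\,\|U-U^*\|_m-\beta+\|U\|_m^2 .$$
Since $U-U^*$ is orthogonal to $U^0$,
$$\|U\|_m^2-\|U^*\|_m^2\ge-2\|U^*-U^0\|_m\|U-U^*\|_m .$$
Combining these bounds with (B.5) yields
$$(c-C\sqrt\eta)\sqrt r\,\|U-U^*\|_m\le2\beta+\tau.$$
This proves the claim for small $\eta$, as $r\ge\eta^{-4}$. ∎

### B.4. Proof of Theorem 3.1

We now fix $\eta$ and let the constants depend on it.

**Lemma B.9.** Let $G$ be non-nested and $i\ne j$. There is $B=e_j\circ e_k\in\mathcal Q_G$ such that, for every matrix $M$,
$$\operatorname{dist}(MB+BM^T,\mathcal Q_G)\ge|M_{ij}|/2.$$
Consequently, $MB+BM^T\in\mathcal Q_G$ for all $B\in\mathcal Q_G$ if and only if $M$ is diagonal.

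*Proof.* Choose $k\in G_j\setminus G_i$. The $(i,k)$ entry of $MB+BM^T$ is $(1+\delta_{ik}+\delta_{jk})M_{ij}/2$, whereas this entry vanishes on $\mathcal Q_G$. Diagonal matrices clearly preserve $\mathcal Q_G$. ∎

*Noisy input.* By Wedin's theorem, the estimate of $\operatorname{col}X$ has error at most $C\kappa\varepsilon$. The sine of the angle between $\mathbf 1$ and $\operatorname{col}X$ is at least $1/\kappa$. The computed space $\bar V$ is thus within $\delta=C\kappa^2\varepsilon$ of $V$. Choose an orthogonal matrix $R$ with $RV=\bar V$ and $\|R-I\|_{\rm op}\le2\delta$.

*ASI.* Express the noiseless run in an orthonormal basis of $V$, and the noisy run in its image under $R$. There are boundedly many stages. Each forms sums and products of bounded degree, clips entries, inverts well-conditioned Gram matrices, or selects a spectral subspace across a gap given by Proposition B.5. Each therefore amplifies perturbations by at most $m^C$.

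If $\bar U^0$ is the noisy output, it follows that $U^0:=R^T\bar U^0$ meets the hypotheses of Section B.3.

*CR.* Apply $R^T$ to the band index of $U$, $U'$ and $P$. This turns the constraints on $U,P$ into the noiseless ones. All variables are bounded by $m^C$, so the objective and the seminorm constraint on $\mathcal B$ change by at most $m^C\delta$.

Lemma B.7 keeps the true triple feasible, and Proposition B.8 applies with $\tau=m^C\delta$. By induction, the error after $s$ iterations is at most $2^{-s}C\sqrt{\eta r}+2\tau$. This bound also maintains the hypothesis on $U'$. The final column space is thus within $(m\kappa)^C\varepsilon$ of $\mathcal U$.

*Linear part.* The projection $\mathcal U\to(\operatorname{col}X)^\perp$ has kernel $\operatorname{col}W$. Its only nonzero singular value is at least $1/\kappa$. The computed basis is therefore within $(m\kappa)^C\varepsilon$ of an orthonormal basis $O=WT$ of $\operatorname{col}W$.

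The singular values of $[\mathbf 1,\Pi_2(W)]$ lie in $[\sqrt m/\kappa,\kappa\sqrt m]$. Hence those of $T$ and of $\Pi_2(O)$ lie between $(m\kappa)^{-C}$ and $(m\kappa)^C$. The products of columns of $O$ span the same space as those of $W$. Exact regression thus returns $WH_{\rm lin}$, and these singular value bounds give part 1.

*Sources.* For exact data, $\mathcal Q=T^{-1}\mathcal Q_GT^{-T}$. Lemma B.9 then gives
$$\mathfrak g=\{T^{-1}\operatorname{diag}(d)\,T:d\in\mathbb R^r\}.$$
The maps defining $\mathcal Q$ and $\mathfrak g$ have nonzero singular values at least $(m\kappa)^{-C}$. For $\mathcal Q$ this follows from the conditioning of $\Pi_2(W)$ and $T$, and for $\mathfrak g$ from Lemma B.9 and the conditioning of $T$. Both spaces are thus computed to error $(m\kappa)^C\varepsilon$.

For the Gaussian element of $\mathfrak g$, each $d_i-d_j$ is Gaussian with standard deviation at least $(m\kappa)^{-C}$. After enlarging $C$, with probability at least $0.99$ all these differences exceed $(m\kappa)^{-C}$ in modulus and the Gaussian matrix has norm at most $m^C$. Its projection onto $\mathfrak g$ has eigenvectors $T^{-1}e_i$, which then move by at most $(m\kappa)^C\varepsilon$. Since $OT^{-1}e_i=w_i$, part 2 follows. ∎

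### B.5. Proofs of Theorem 3.2 and Proposition 3.3

Let $\mathcal M$ be the span of the monomials $x_i$ and $x_ix_j$, $\{i,j\}\in G$. For $m\ge\rho$ and almost every $W$, evaluation at the rows of $W$ identifies $\mathcal M$ with $\operatorname{col}X$. For a non-nested pattern with $r\ge2$, every $G_i$ is nonempty.

*Proof of Theorem 3.2(1).* Consider triples $(p,p',v)\in\mathcal M^3$ where $p,p'$ have unit coefficient vectors and $pp'\ne v$. They form a semialgebraic set of dimension $3\rho-2$. For each triple, the matrices whose rows are all zeros of $pp'-v$ form a set of dimension at most $m(r-1)$. The union of these sets has dimension at most $mr-1$.

For almost every $W$, any relation $pp'=v$ in $\operatorname{col}X$ is therefore a polynomial identity. If $p,p'$ are nonzero, both must be linear forms, because they have no constant term.

Now take another rank factorization. Every source of $W'$ that occurs in $G'$ is a linear form. The $\rho-r$ products indexed by $G'$ are independent, so they span the quadratic forms in $\mathcal M$. These cannot be expressed in fewer than $r$ linear forms, since every $G_i$ is nonempty. Thus $W'=WT$ with $T$ invertible, and $T\mathcal Q_{G'}T^T=\mathcal Q_G$.

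By Lemma B.9, $TDT^{-1}$ is diagonal for every diagonal $D$. Hence $T$ is a scaled permutation matrix. ∎

*Proof of Theorem 3.2(2).* The space $\mathcal M+\mathcal M\cdot\mathcal M$ has dimension at most $\rho(\rho+3)/2$. For almost every $W$, evaluation is injective on it.

From $\operatorname{col}X$, compute the linear space of all relations $\sum_kp_kp_k'=v$ with $p_k,p'_k,v\in\mathcal M$. Then solve for the linear maps $\partial:\mathcal M\to\mathcal M$ that satisfy
$$\sum_k(p_k'\,\partial p_k+p_k\,\partial p_k')=\partial v$$
for every relation. All maps $\sum_i d_ix_i\,\partial/\partial x_i$ are solutions. We show that there are no others.

Let $q_i$ be the quadratic part of $\partial x_i$. For $\{i,j\}\in G$, the cubic part of $\partial(x_ix_j)=x_i\partial x_j+x_j\partial x_i$ vanishes, so
$$q_i/x_i=-q_j/x_j.$$
If $i=j$, then $q_i=0$. Otherwise $q_i=\lambda x_i$ and $q_j=-\lambda x_j$ for a linear form $\lambda$. If $\lambda$ involves $x_k$, then $\{i,k\},\{j,k\}\in G$, because $q_i,q_j\in\mathcal M$. This forces $q_k/x_k$ to equal both $-\lambda$ and $\lambda$, a contradiction. So every $\partial x_i$ is linear, and Lemma B.9 gives $\partial x_i=d_ix_i$.

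A random solution has distinct eigenvalues $d_i$ and $d_i+d_j$ almost surely. Its eigenvectors are the monomials. The sources are exactly the eigenvectors whose product with some eigenvector lies in $\operatorname{col}X$. ∎

*Proof of Proposition 3.3.* If $m\le\rho$, then $\Pi_G(W)$ has rank $m$ for almost every $W$. Every nearby $W'$ then fits $X$ with some $H'$ near $H$.

If $G_j\subseteq G_i$, replace $w_j$ by $w_j+sw_i$. Each new product is a combination of products indexed by $G$. This includes the square of the new source, since $j\in G_j$ implies $j\in G_i$ and then $i\in G_j\subseteq G_i$. Hence $\Pi_G(W')=\Pi_G(W)T_s$ with $T_s\to I$ as $s\to0$, and $H'=T_s^{-1}H$ fits the same data.

In both cases, strict constraints on $H$ survive small perturbations. ∎
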